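# Exact Market Power Mitigation with Intercept Bidding in Two-stage Electricity Markets under Independent Private Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Market power mitigation (MPM) policies replace bids with the operator's cost estimates. When generators know their costs better than the operator, default bids discard information, while free bids restore market power. We show that a uniform-price two-stage market can avoid both losses. Suppose that costs are quadratic with known curvature, and that the operator's errors on cost levels and demands are independent, with zero mean and finite variance. Clear the day-ahead market on default bids for both sides, and let generators bid intercepts in real time with *twice* their true supply slopes. The Nash equilibrium is then unique and almost surely socially optimal, and no coalition can gain by deviating. Every equilibrium remains efficient if default bids only set initial positions and both sides bid freely afterwards. For known convex cost shapes, convex network constraints and independent Gaussian errors, we construct prices and day-ahead contracts under which every equilibrium is efficient and each participant earns its competitive expected payoff. The price is an average of marginal prices that solves Stein's equation. At a single node with known demand and smooth costs, it is the only regular price that supports truthful bidding without uplift charges on loads. Finally, we bound the loss of the doubled-slope market under correlated errors and under unknown curvature.

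**Index Terms**—electricity market, two-stage settlement, intercept bidding, market power mitigation, private information.

## I. Introduction

Wholesale electricity is traded day-ahead and then again in real time. Operators that suspect noncompetitive offers can substitute default bids built from their own cost estimates. Bansal, Chen, You and Mallada [1] analyze such policies when generators bid the intercept of a supply function whose slope is fixed by the operator. They find that mitigating real time gives an efficient dispatch but empties the day-ahead market. Mitigating the day-ahead stage retains most of the trade there, but it hands market power to loads and is inefficient for heterogeneous generators.

That analysis assumes that the operator knows costs exactly. The reason to hold an auction, however, is that it does not. Once estimates contain errors, real-time mitigation dispatches the wrong units. Leaving the bids free does not solve the problem, because uniform-price auctions among finitely many privately informed firms are generally inefficient [6], [7]. Can any combination of default bids and free bids remove the market power of both sides and still use what the participants know?

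In this paper, we show that the answer is yes when the errors are independent and the operator knows the shapes of the cost curves. The instrument is the one that distinguishes intercept bidding: the operator chooses the shape of the bid. The right shape follows *average* incremental cost from the day-ahead schedule, rather than marginal cost.

**Contributions:** We say that a market mitigates market power *exactly* if its budget balances, truthful bidding is efficient, and a truthful participant's expected payoff does not depend on what the others do. In such a market every Nash equilibrium is efficient and collusion is unprofitable.

1. *Day-ahead MPM:* For heterogeneous quadratic costs with known curvature and independent zero-mean errors, day-ahead default bids for both sides followed by doubled real-time slopes mitigate exactly. The operator needs no further knowledge of the error distributions. If every generator's error is nondegenerate, no other slopes are efficient (Theorem 1).

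2. *Standard Market:* In the same cost model, no bid needs to be replaced. If default bids only determine initial contract positions, doubled slopes mitigate exactly with strategic generators and loads in both stages (Theorem 2).

3. *Convex Costs and Networks:* For known convex cost shapes and independent Gaussian errors with known covariances, an explicit nodal price and contingent day-ahead contracts mitigate exactly. Capacity and transmission limits are allowed if the planner's cost stays finite with polynomial growth (Theorem 3). At a single node with known demand and smooth costs, this design is essentially unique, which rules out marginal-cost pricing (Theorem 4).

4. *Robustness:* With quadratic costs and arbitrarily correlated or biased errors, the doubled-slope market still has a unique equilibrium. If generators cannot predict the demand error, its expected cost never exceeds that of real-time mitigation (Theorem 5). With known demand and independent unbiased errors, private curvature errors of relative size $\delta<1/4$ leave at most a fraction $\delta^2/(1-2\delta)^2$ of that policy's loss (Theorem 6).

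**Related Work:** Intercept bidding appears in [4], and default-bid policies for it are evaluated in [1]–[3]. That forward positions reduce market power goes back to [5]. Efficiency has been restored through firm-specific subsidies under complete information [16], and truthful day-ahead demand has been approximately restored through scoring-rule penalties [17].

Efficient budget-balanced mechanisms for independent private values are classical [8], [9]. The closest earlier result is the guaranteed utility mechanism of Csóka, Liu, Rodivilov and Teytelboym [10], [11], which is also collusion-proof. Our Definition 2 and Lemma 1 are their idea. Their mechanism is built from prior-dependent bilateral transfers. What is new here is that the same guarantees can be delivered by a uniform-price auction, that the price is explicit and, in the setting of Theorem 4, forced, and that in the quadratic case only the means of the priors are needed.

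The role of an initial position equal to the expected efficient allocation is known from [12], [13]. In linear-quadratic financial models, efficient reallocation has been obtained with nonlinear transfers [14] and by splitting trade across a suitable number of exchanges [15]. Our general price uses the standard semigroup solution of Stein's equation [18], [19], and is a stochastic analogue of Aumann–Shapley pricing [20].

**Paper Organization:** Section II sets up the market. Section III treats quadratic costs, and Section IV treats convex costs and networks. Section V compares policies and relaxes the operator's knowledge. Section VI concludes, and the appendices contain the proofs.

*Notation:* We write $\|X\|=(\mathbb E X^2)^{1/2}$. A function has polynomial growth if its norm is bounded by a polynomial in the norm of its argument.

## II. Market Model

### A. Social Planner Problem

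A set $\mathcal G$ of $n\ge2$ generators serves a set $\mathcal L$ of inelastic loads. Let $\mathcal N=\mathcal G\cup\mathcal L$. Each participant $i$ privately observes an *error* $\theta_i$.

Generator $j$ incurs cost $C_j(g_j+\theta_j)$ for output $g_j$, where $C_j$ is convex. Load $l$ consumes $d_l+\theta_l$. To treat both sides alike, we write its injection as $g_l=-d_l-\theta_l$, and let $C_l$ equal zero at $-d_l$ and $+\infty$ elsewhere.

The operator knows the default costs $C_j$ and the forecasts $d_l$. Unless stated otherwise, the errors are independent, with mean zero and finite variances $\sigma_i^2$. We set $d=\sum_l d_l$, $\Theta=\sum_i\theta_i$ and $\sigma^2=\sum_i\sigma_i^2$. Demand is *known* if $\theta_l=0$ for all loads.

Define

$$h(t):=\min\Big\{\sum_{i\in\mathcal N}C_i(x_i):\ \sum_{i\in\mathcal N}x_i=t\Big\},\tag{1}$$

with minimizer $x(t)$. A planner who sees all errors chooses $g_i=x_i(\Theta)-\theta_i$ at cost $h(\Theta)$, and the competitive price is $h'(\Theta)$. A balanced dispatch is *efficient* if its cost equals $h(\Theta)$ almost surely. Its *excess cost* is

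$$\mathcal E:=\mathbb E\Big[\sum_iC_i(g_i+\theta_i)-h(\Theta)\Big].$$

In the *quadratic case*, $C_j(x)=c_jx^2/2$ with $c_j>0$. Generator $j$ then has true supply function $\lambda/c_j-\theta_j$, so the operator knows its slope but not its intercept. We write

$$s_j=\frac1{c_j},\quad S=\sum_{j\in\mathcal G}s_j,\quad w_j=\frac{s_j}{S},\quad \lambda^0=\frac dS,\quad q_j=s_j\lambda^0,\tag{2}$$

and for loads $s_l=w_l=0$ and $q_l=-d_l$. Then $x_i(t)=q_i+w_it$ and $h'(t)=\lambda^0+t/S$. With all errors zero, this is the model of [1].

### B. Two-stage Market Mechanism

We describe the basic mechanism for the quadratic case. Sections III-B and IV vary it.

*1) Day-ahead Market:* Generators are represented by their default supply functions, and loads by their forecasts. The market clears at $\lambda^d=\lambda^0$ with schedules $q_i$. Unlike the day-ahead policy of [1], this mitigates both sides.

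*2) Real-time Market:* The operator announces slopes $b_j>0$. Generator $j$ chooses an intercept $\beta_j\in\mathbb R$ and offers

$$g_j^r=b_j(\lambda^r-\lambda^0)-\beta_j.\tag{3}$$

Measuring the price from $\lambda^0$ only relabels the intercepts of [1]. Loads are metered, so $g_l^r=-\beta_l$ with $\beta_l=\theta_l$. The price $\lambda^r$ solves $\sum_ig_i^r=0$, and $g_i=q_i+g_i^r$. We write $B=\sum_{i\in\mathcal N}\beta_i$ and $B_{-i}=B-\beta_i$.

### C. Participant Behavior

Participants are risk neutral and price-anticipating. The payoff of $i$ is its net receipts less its cost:

$$\pi_i=\lambda^0q_i+\lambda^rg_i^r-C_i(g_i+\theta_i).\tag{4}$$

We put $\pi_i^0:=\lambda^0q_i-C_i(q_i)$. A strategy maps a participant's information to its bids, possibly with private randomization. Bids must have finite second moments. The *truthful* bid is $\beta_i=\theta_i$.

### D. Market Equilibrium

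**Definition 1.** A Nash equilibrium is a strategy profile in which no participant can raise its expected payoff by changing its strategy.

**Definition 2.** A market with designated truthful strategies *mitigates market power exactly*, with payoffs $(U_i)$, if:

1. payments sum to zero for all bids;
2. the dispatch is efficient when everyone is truthful;
3. a truthful participant $i$ has expected payoff $U_i$ whatever the others do, even if they pool their information.

**Lemma 1.** *Under exact mitigation, truthful bidding is a Nash equilibrium. Every Nash equilibrium is efficient and gives each $i$ the expected payoff $U_i$. No coalition, even with pooled information, can raise its total expected payoff while the outsiders are truthful. If the participants are partitioned into cartels, every equilibrium among the cartels is efficient.*

The proof is in Appendix A. Since the lemma covers all Nash equilibria, it also covers every refinement.

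## III. Equilibrium with Quadratic Costs

### A. Day-ahead MPM Policy

**Theorem 1.** *Let costs be quadratic, let the errors be independent with zero mean and finite variance, and set*

$$b_j=2/c_j,\qquad j\in\mathcal G.\tag{5}$$

*(a) The market mitigates market power exactly, with $U_i=\pi_i^0-\sigma_i^2/(2S)$. Truthful bidding is its unique Nash equilibrium.*

*(b) At equilibrium, $\lambda^r=\tfrac12\big(\lambda^d+h'(\Theta)\big)$. In particular, $\mathbb E\lambda^r=\lambda^d$.*

*(c) Given any $\theta_j$, generator $j$ expects to earn $(1-w_j)c_j\theta_j^2/2$ more at equilibrium than by producing its day-ahead schedule.*

*(d) Conversely, if $\sigma_j>0$ for all generators, no positive slopes other than (5) admit an efficient Nash equilibrium.*

The proof is in Appendix B. The slope (5) is that of supply along the average cost of moving away from $q_j$. With this slope, the extra revenue from responding to the price cancels the extra cost, and a truthful participant's payoff reduces to

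$$\pi_i=\pi_i^0-\lambda^r\theta_i.\tag{6}$$

The others can move $\lambda^r$, but they cannot correlate their bids with $\theta_i$. Their actions therefore have no effect on $\mathbb E\pi_i$.

The market uses one price per stage and no side payments. The whole forecast demand clears day-ahead, and the result holds even in a duopoly. The competitive expected payoff of $i$ is $\pi_i^0+w_i\sigma^2/(2S)-\sigma_i^2/S$. Hence, with known demand, each load pays its competitive expected bill, and generators jointly earn their competitive expected profit.

### B. Standard Market with Default Positions

We next return full freedom to both sides. The default bids now only assign initial positions $q_i$, settled at $\lambda^0$. Two open auctions follow, so that $g_i=q_i+g_i^d+g_i^r$. In stage $v\in\{d,r\}$,

$$g_i^v=2s_i(\lambda^v-\lambda^0)-\beta_i^v,\qquad\sum_ig_i^v=0,\tag{7}$$

and $i$ receives $\lambda^vg_i^v$. Generators choose both intercepts. Load $l$ chooses any $\beta_l^d$, after which $\beta_l^r=\theta_l-\beta_l^d$. Thus loads split their demand strategically, as in the standard market of [1].

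Let $\theta_i=\theta_i^d+\theta_i^r$. Participant $i$ learns $\theta_i^d$ before the day-ahead auction, and learns $\theta_i^r$ after the day-ahead bids are published. To keep moments finite, a real-time bid must be bounded by a square-integrable function of private information plus a constant multiple of $\sum_k|\beta_k^d|$. The truthful strategy is

$$\beta_i^d=\theta_i^d,\qquad\beta_i^r=\theta_i-\beta_i^d+4s_i(\lambda^d-\lambda^0).\tag{8}$$

**Theorem 2.** *Let costs be quadratic, and let all the $\theta_i^d$ and $\theta_i^r$ be independent with zero mean and finite variance. The market (7) mitigates market power exactly, with the payoffs $U_i$ of Theorem 1. If every $\theta_i^d$ has full support, then (8) is also a perfect Bayesian equilibrium.*

The proof is in Appendix C. Under (8), each load buys its entire private forecast $d_l+\theta_l^d$ before real time. Neither side can profit from shifting trade between the stages.

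## IV. Equilibrium with Convex Costs and Network Constraints

### A. Modeling the General Policy

Now let $g_i,\theta_i\in\mathbb R^K$, with one coordinate for each node and period. Each $C_i$ is closed and convex and may take the value $+\infty$, so it can encode location, capacity and ramping limits. The grid may be added to $\mathcal N$ as a passive participant with zero error and zero bid. Its cost function encodes convex transmission constraints and penalties for load shedding or spillage. We assume:

- **(A1)** The minimum in (1) is finite and attained by a measurable $x(t)$ for all $t\in\mathbb R^K$, and $h$ has polynomial growth.
- **(A2)** The errors are independent centered Gaussian vectors with known covariances $V_i$, and $V=\sum_iV_i$ is positive definite.

In this section, bids must have finite moments of all orders.

In real time, participants submit intercepts $\beta_i$, with $\beta_l=\theta_l$ for loads. The dispatch and the payment to $i$ are

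$$g_i=x_i(B)-\beta_i,\qquad p(B)\cdot g_i+\Phi_i(B).\tag{9}$$

Here $\lambda^r=p(B)$ is a price vector common to all participants. The function $\Phi_i$ is a contract assigned day-ahead, and it depends only on the published aggregate $B$.

With $Z\sim N(0,V)$, we choose

$$p(t):=\int_0^1\mathbb E\,\nabla h\big(ut+\sqrt{1-u^2}\,Z\big)\,du,\tag{10}$$

$$\Phi_i(t):=U_i^c-\big[p(t)\cdot x_i(t)-C_i(x_i(t))\big]+\operatorname{tr}\big(V_i\nabla p(t)\big),\tag{11}$$

where $U_i^c$ is the competitive expected payoff,

$$U_i^c:=\mathbb E\big[\nabla h(\Theta)\cdot(x_i(\Theta)-\theta_i)-C_i(x_i(\Theta))\big].$$

The price (10) averages marginal prices along a random path from the prior to the reported state. The contract (11) exchanges the operating profit implied by the default cost for a fixed payment and a term that depends on price sensitivity.

### B. Nash Equilibrium

**Theorem 3.** *Under (A1) and (A2), the market (9)–(11) mitigates market power exactly, with $U_i=U_i^c$ for every participant. Under truthful bidding, each coordinate of $\lambda^r$ has the same mean as the competitive price and at most half its standard deviation.*

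*If $K=1$ and $h$ is not affine, then $p$ is strictly increasing. In that case (9) is the uniform-price intercept auction with bids*

$$g_i=x_i\big(p^{-1}(\lambda^r)\big)-\beta_i,\tag{12}$$

*and each $\Phi_i$ is a function of $\lambda^r$ alone.*

The proof is in Appendix D. For quadratic costs, $p(t)=\lambda^0+t/(2S)$. Then (12) has the doubled slope (5), and $\Phi_i$ is the forward contract $(\lambda^0-\lambda^r)q_i$ up to a constant. Ordinary forward contracts also suffice in the following nonlinear setting, which includes identical generators with identically distributed Gaussian errors.

**Corollary 1.** *Let $K=1$, with no grid participant and known demand, and assume (A2). Suppose that $C_j(x)=w_jC(x/w_j)$ and $\sigma_j^2=w_j\sigma^2$. Here the $w_j>0$ sum to one, and $C:\mathbb R\to\mathbb R$ is any convex function of polynomial growth. Then, with $x_j(t)=w_j(d+t)$,*

$$\Phi_i=(\lambda^d-\lambda^r)q_i,\qquad\lambda^d=\mathbb E h'(\Theta),\quad q_j=w_jd,\quad q_l=-d_l.$$

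### C. Uniqueness of the Policy

**Theorem 4.** *Let $K=1$, with no grid participant and known demand, and assume (A1) and (A2). Suppose that every generator has $\sigma_j>0$ and a finite cost $C_j$ with Lipschitz derivative. Replace $(p,\Phi)$ in (9) by any $(\tilde p,\tilde\Phi)$ such that:*

- *$\sum_i\tilde\Phi_i=0$, and each load's total payment does not depend on the bids;*
- *$\tilde p$ is locally Lipschitz, and $\tilde p$, $\tilde p'$ and the functions $R_j:=\tilde\Phi_j+\tilde p\,x_j-C_j(x_j)$ are measurable with polynomial growth.*

*If truthful bidding is a Nash equilibrium, then $\tilde p=p$, and each $\tilde\Phi_i-\Phi_i$ is constant almost everywhere. In particular, marginal-cost pricing $\tilde p=h'$ fails for all such contracts unless $h$ is affine.*

The proof is in Appendix E. The condition on loads says that a fully scheduled load pays no real-time uplift. The theorem assumes only that truthful bidding is an equilibrium. Within this class, collusion-proofness and the efficiency of all equilibria then follow automatically.

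## V. Market Analysis

### A. Comparison of Stage-wise MPM Policies

We return to the mechanism of Section II-B. Under real-time mitigation, the default bids determine the final dispatch $g_j=q_j+w_j\sum_l\theta_l$, whatever happens day-ahead. We denote its excess cost by $\mathcal E_0$.

Consider identical quadratic generators, known demand and independent zero-mean errors. With day-ahead mitigation and real-time slope $k/c$, Appendix B gives

$$\mathcal E=\Big(\frac{2-k}{k(n-1)+2}\Big)^2\mathcal E_0.\tag{13}$$

**TABLE I.** Excess cost in this setting, normalized by $\mathcal E_0$.

| Policy | $\mathcal E/\mathcal E_0$ |
|---|---|
| Real-time MPM | $1$ |
| Day-ahead MPM, true slope ($k=1$) | $1/(n+1)^2$ |
| Day-ahead MPM, flat bids ($k\to\infty$) | $1/(n-1)^2$ |
| Day-ahead MPM, doubled slope ($k=2$) | $0$ |

Flat bids remove price impact, but privately informed generators then overreact to their errors. The choice of slope matters most in concentrated markets, where mitigation is needed.

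### B. Correlated and Biased Errors

**Theorem 5.** *Let costs be quadratic, with slopes (5). Let the errors have any joint distribution with finite second moments, and let generator $j$ observe any $\sigma$-field $\mathcal I_j$ that includes $\theta_j$. The Nash equilibrium exists and is unique, and simultaneous best responses converge to it in $L^2$ at rate $1/2$. Its excess cost satisfies*

$$\mathcal E\le\frac{\eta^2}{2S},\qquad\eta:=\max_{j\in\mathcal G}\frac{\|\mathbb E[\Theta-\theta_j\mid\mathcal I_j]\|}{1-w_j}.$$

*If also $\mathbb E[\sum_l\theta_l\mid\mathcal I_j]=0$ for all $j$, then $\mathcal E\le\mathcal E_0$.*

The proof is in Appendix F. The first bound involves only the part of the others' errors that a generator can predict. The second holds however poor the operator's estimates of the cost levels are.

### C. Unknown Curvature

**Theorem 6.** *Let demand be known, and use the quadratic default bids with slopes (5). Suppose that the true cost of generator $j$ is a private random twice differentiable function $\hat C_j(g_j)$, independent across generators. Assume that $\hat C_j'(q_j)$ has mean $\lambda^0$ and finite variance, and that $|\hat C_j''-c_j|\le\delta c_j$ everywhere for some $\delta<1/4$. Then the Nash equilibrium exists and is unique. With excess costs measured against the true optimum,*

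$$\mathcal E\le\Big(\frac{\delta}{1-2\delta}\Big)^2\mathcal E_0.$$

The proof is in Appendix G. The theorem covers the cost family of [1] with a private coefficient, $\hat C_j(g)=c_j(1+\xi_j)g^2/2$, where the $\xi_j$ are independent with mean zero and $|\xi_j|\le\delta$. For coefficient errors of up to 10%, the loss is at most $1/64$ of that under real-time mitigation.

## VI. Conclusions

With independent unbiased errors and known cost shapes, default bids can set positions while a uniform-price intercept auction collects the missing information without loss. For quadratic costs, the operator doubles the supply slopes. For convex costs and networks with Gaussian errors, it uses the averaged price (10) and the contracts (11).

These results assume risk-neutral participants and mandatory default positions. For correlated errors and unknown curvature we obtain bounds rather than exact efficiency, and only with quadratic default costs at a single node. Exact mitigation in those settings remains open.

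## References

[1] R. K. Bansal, Y. Chen, P. You, and E. Mallada, "Intercept function and quantity bidding in two-stage electricity market with market power mitigation," arXiv:2308.05570, 2023.

[2] R. K. Bansal, Y. Chen, P. You, and E. Mallada, "Equilibrium analysis of electricity markets with day-ahead market power mitigation and real-time intercept bidding," *Proc. ACM e-Energy*, 2022.

[3] R. K. Bansal, Y. Chen, P. You, and E. Mallada, "Counterfactual analysis of default bid market power mitigation strategies in two-stage electricity markets," *Eur. J. Oper. Res.*, 2025.

[4] Y. Chen, S. Mei, F. Zhou, S. H. Low, W. Wei, and F. Liu, "An energy sharing game with generalized demand bidding: Model and properties," *IEEE Trans. Smart Grid*, vol. 11, 2020.

[5] B. Allaz and J.-L. Vila, "Cournot competition, forward markets and efficiency," *J. Econ. Theory*, vol. 59, 1993.

[6] X. Vives, "Strategic supply function competition with private information," *Econometrica*, vol. 79, 2011.

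[7] L. M. Ausubel, P. Cramton, M. Pycia, M. Rostek, and M. Weretka, "Demand reduction and inefficiency in multi-unit auctions," *Rev. Econ. Stud.*, vol. 81, 2014.

[8] T. Groves and M. Loeb, "Incentives and public inputs," *J. Public Econ.*, vol. 4, 1975.

[9] C. d'Aspremont and L.-A. Gérard-Varet, "Incentives and incomplete information," *J. Public Econ.*, vol. 11, 1979.

[10] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym, "A collusion-proof efficient dynamic mechanism," SSRN 4419623, 2024.

[11] E. Csóka, "From the social choice problem to a collusion-proof tendering mechanism for dynamic stochastic projects," arXiv:2608.28722, 2026.

[12] P. Cramton, R. Gibbons, and P. Klemperer, "Dissolving a partnership efficiently," *Econometrica*, vol. 55, 1987.

[13] I. Segal and M. D. Whinston, "A simple status quo that ensures participation (with application to efficient bargaining)," *Theor. Econ.*, vol. 6, 2011.

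[14] S. Antill and D. Duffie, "Augmenting markets with mechanisms," *Rev. Econ. Stud.*, vol. 88, 2021.

[15] D. Chen and D. Duffie, "Market fragmentation," *Amer. Econ. Rev.*, vol. 111, 2021.

[16] K. Lin, B. Wang, and P. You, "Mechanism design for efficient Nash equilibrium in oligopolistic markets," arXiv:2106.11120, 2021.

[17] N. Koumpis, K. Kar, L. Tassiulas, and M. Zampetakis, "Restoring incentive compatibility in two-stage energy markets with prosumers," arXiv:2606.25910, 2026.

[18] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[19] A. D. Barbour, "Stein's method for diffusion approximations," *Probab. Theory Related Fields*, vol. 84, 1990.

[20] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*. Princeton Univ. Press, 1974.

## Appendix A: Proof of Lemma 1

Since payments sum to zero,

$$\sum_i\pi_i=-\sum_iC_i(g_i+\theta_i)\le-h(\Theta)\tag{14}$$

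for all bids. Truthful bidding gives equality, so $\sum_iU_i=-\mathbb Eh(\Theta)$.

If everyone outside a coalition $A$ is truthful, the outsiders receive $\sum_{i\notin A}U_i$ in expectation. By (14), the coalition receives at most $\sum_{i\in A}U_i$. Taking $A$ to be a singleton shows that truthful bidding is an equilibrium.

In any equilibrium, each participant or cartel receives at least what it would by bidding truthfully. These lower bounds sum to $-\mathbb Eh(\Theta)$. They are therefore all tight, and (14) holds with equality almost surely. ∎

## Appendix B: Proof of Theorem 1

With slopes (5), market clearing gives

$$\lambda^r=\lambda^0+\frac B{2S},\qquad g_j^r=w_jB-\beta_j.$$

Let $m_j=\beta_j-\theta_j$, so that $g_j+\theta_j=q_j+w_jB-m_j$. Using $c_jq_j=\lambda^0$ and $c_jw_j=1/S$ in (4),

$$\begin{aligned}\pi_j&=\pi_j^0-\lambda^0\theta_j+\frac{B(m_j-\theta_j)}{2S}-\frac{c_jm_j^2}2\\&=\pi_j^0-\lambda^0\theta_j-\frac{\theta_j^2}{2S}+\frac{B_{-j}(m_j-\theta_j)}{2S}-\frac{(1-w_j)c_jm_j^2}2.\end{aligned}\tag{15}$$

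**Parts (a) and (b).** Setting $m_j=0$ gives (6), which also holds for loads. Since $B_{-i}$ is independent of $\theta_i$, a truthful participant has $\mathbb E\pi_i=U_i$. If all are truthful, then $B=\Theta$ and $g_i+\theta_i=x_i(\Theta)$. Payments balance in each stage. This proves exact mitigation and (b).

For uniqueness, (15) is strictly concave in $m_j$. Given information $\mathcal I_j$, the unique best response is

$$m_j=\frac{w_j\,\mathbb E[B_{-j}\mid\mathcal I_j]}{2(1-w_j)}.\tag{16}$$

In terms of $e_j=m_j/w_j$, this reads

$$e_j=\frac{\mathbb E[\Theta-\theta_j\mid\mathcal I_j]}{2(1-w_j)}+\frac12\sum_{k\in\mathcal G\setminus\{j\}}\frac{w_k}{1-w_j}\,\mathbb E[e_k\mid\mathcal I_j].\tag{17}$$

The weights $w_k/(1-w_j)$ sum to one. Hence the right side is a contraction of modulus $1/2$ in the norm $\max_j\|e_j\|$. With independent zero-mean errors the first term vanishes, so $e=0$ is the only fixed point.

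**Part (c).** Producing $q_j$ yields $\pi_j^0-\lambda^0\theta_j-c_j\theta_j^2/2$. By (15), the equilibrium payoff given $\theta_j$ is $\pi_j^0-\lambda^0\theta_j-\theta_j^2/(2S)$. The difference is $(1-w_j)c_j\theta_j^2/2$.

**Part (d).** For arbitrary slopes, put $b_{-j}=\sum_{k\ne j}b_k$. Clearing gives $\lambda^r-\lambda^0=(B_{-j}-g_j^r)/b_{-j}$, and $g_j^r$ is affine in $\beta_j$ with a nonzero deterministic coefficient. The first-order condition is therefore

$$\Big(c_j+\frac2{b_{-j}}\Big)\mathbb E[g_j^r\mid\theta_j]=\frac{\mathbb EB_{-j}}{b_{-j}}-c_j\theta_j.\tag{18}$$

Efficiency requires $\mathbb E[g_j^r\mid\theta_j]=-(1-w_j)\theta_j$. As $\sigma_j>0$, the coefficients of $\theta_j$ must match, which gives $b_{-j}=2(S-s_j)$. Summing over $j$ gives $\sum_jb_j=2S$, and hence $b_j=2s_j$. ∎

**Derivation of (13).** Let $c_j=c$, $b_j=k/c$ and $\theta_l=0$. The expectation of (18) gives $(c+1/b_{-j})\mathbb Eg_j^r=\mathbb E\lambda^r-\lambda^0$ for all $j$. Since $\sum_jg_j^r=0$, both sides vanish, and so $\mathbb E\beta_j=0$. Then (18) gives $\beta_j=\kappa\theta_j$ with $\kappa=kn/(k(n-1)+2)$. The real-time dispatch is $\kappa$ times the efficient one, so $\mathcal E=(1-\kappa)^2\mathcal E_0$.

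## Appendix C: Proof of Theorem 2

Let $\Delta^v=\lambda^v-\lambda^0=\sum_k\beta_k^v/(2S)$. If $i$ follows (8), then whatever the others bid,

$$g_i^d=2s_i\Delta^d-\theta_i^d,\qquad g_i^r=2s_i\Delta^r-4s_i\Delta^d-\theta_i^r,$$

and therefore

$$g_i+\theta_i=q_i+2s_i(\Delta^r-\Delta^d).\tag{19}$$

Its payoff is

$$\begin{aligned}\pi_i&=\pi_i^0-\lambda^0\theta_i+\Delta^dg_i^d+\Delta^rg_i^r-2s_i(\Delta^r-\Delta^d)^2\\&=\pi_i^0-\lambda^d\theta_i^d-\lambda^r\theta_i^r.\end{aligned}\tag{20}$$

For each $v$, the price $\lambda^v$ equals $\theta_i^v/(2S)$ plus a term independent of $\theta_i^v$. Indeed, the others' stage-$v$ bids are made without observing $\theta_i^v$, and $\Delta^d$ is fixed before $\theta_i^r$ is drawn. Thus $\mathbb E\pi_i=\pi_i^0-\sigma_i^2/(2S)$.

If everyone follows (8), then (19) shows that all marginal costs are equal, so the dispatch is efficient. Payments balance in each settlement. This proves exact mitigation.

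Under full support, the beliefs $\theta_k^d=\beta_k^d$ are consistent with Bayes' rule at every history. Given these beliefs and the others' strategies, (20) holds for each $k\ne i$. Its conditional expectation does not depend on the remaining bids of $i$, at either of the times when $i$ moves. By the equality in (14), participant $i$ therefore wants to minimize the expected social cost. The real-time bid in (8) yields (19) after any day-ahead bid of $i$, so (8) attains this minimum at every history. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

We use Stein's identity [18]. If $\theta$ is centered Gaussian with a possibly singular covariance $W$, and $f$ is $C^1$ with $f$ and $\nabla f$ of polynomial growth, then

$$\mathbb E[\theta\cdot f(\theta)]=\mathbb E\operatorname{tr}\big(W\nabla f(\theta)\big).\tag{21}$$

For $K=1$, it suffices that $f$ be locally Lipschitz with the same growth conditions.

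**Step 1: Stein's equation.** The function $h$ is convex with polynomial growth. Hence $\nabla h$ exists almost everywhere and has polynomial growth. For $0<\tau\le1$, let $\psi(\tau,y)=\mathbb Eh(y+\sqrt\tau Z)$. This function is smooth, with

$$\partial_\tau\psi=\tfrac12\operatorname{tr}(V\nabla^2\psi),\qquad\nabla^2\psi=\tau^{-1/2}\,\mathbb E\big[\nabla h(y+\sqrt\tau Z)(V^{-1}Z)^\top\big].$$

By (10), $p(t)=\int_0^1\nabla\psi(1-u^2,ut)\,du$. Since $u(1-u^2)^{-1/2}$ is integrable, $p$ is $C^1$ with

$$\nabla p(t)=\int_0^1u\,\nabla^2\psi(1-u^2,ut)\,du,$$

and both $p$ and $\nabla p$ have polynomial growth. Moreover,

$$\frac{d}{du}\psi(1-u^2,ut)=t\cdot\nabla\psi-u\operatorname{tr}(V\nabla^2\psi).$$

Integrating over $u\in[0,1]$ gives

$$t\cdot p(t)-\operatorname{tr}\big(V\nabla p(t)\big)=h(t)-\mathbb Eh(\Theta).\tag{22}$$

**Step 2: Payoffs are well defined.** Changing only $x_i$ in (1) shows that, for all $t$ and $v$,

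$$C_i(x_i(t)+v)-C_i(x_i(t))\ge h(t+v)-h(t).\tag{23}$$

Hence $\lambda=\nabla h(\Theta)$ is a subgradient of $C_i$ at $x_i(\Theta)$. The variable $\lambda\cdot x_i(\Theta)-C_i(x_i(\Theta))$ is thus at least $\lambda\cdot x_i(0)-C_i(x_i(0))$, which is integrable. These variables sum over $i$ to the integrable variable $\lambda\cdot\Theta-h(\Theta)$, so each is integrable. It follows that $U_i^c$ is finite and that $\sum_iU_i^c=-\mathbb Eh(\Theta)$.

With $m_i=\beta_i-\theta_i$, equations (9) and (11) give

$$\pi_i=U_i^c+\operatorname{tr}\big(V_i\nabla p(B)\big)-p(B)\cdot\beta_i+C_i(x_i(B))-C_i(x_i(B)-m_i).\tag{24}$$

By (23), the last difference is at most $h(B)-h(B-m_i)$. So $\mathbb E\pi_i$ exists in $[-\infty,\infty)$ for every strategy profile.

**Step 3: Exact mitigation.** Summing (11) and using (22),

$$\sum_i\Phi_i(t)=-\mathbb Eh(\Theta)-t\cdot p(t)+h(t)+\operatorname{tr}\big(V\nabla p(t)\big)=0.$$

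Also $\sum_ig_i=0$, so payments balance. Truthful bids give $g_i=x_i(\Theta)-\theta_i$, which is efficient.

If $i$ is truthful, then $m_i=0$ and $B=\theta_i+B_{-i}$, with $B_{-i}$ independent of $\theta_i$. Condition on $B_{-i}$ and apply (21) in (24). This gives $\mathbb E\pi_i=U_i^c$.

**Step 4: Prices.** Expand a coordinate of $\nabla h$ in the Hermite polynomials of $N(0,V)$. By Mehler's formula, the map $f\mapsto\mathbb Ef(u\,\cdot+\sqrt{1-u^2}Z)$ multiplies the degree-$k$ component by $u^k$. Thus (10) multiplies it by $1/(k+1)$. This preserves the mean and reduces the standard deviation by a factor of at least two.

If $K=1$ and $h$ is not affine, then $\psi''>0$, since it is the Gaussian convolution of a nonzero nonnegative measure. Hence $p'>0$. The bids (12) sum to $p^{-1}(\lambda^r)-B$, so they clear exactly at $\lambda^r=p(B)$. ∎

**Proof of Corollary 1.** By Jensen's inequality, $x_j(t)=w_j(d+t)$ is optimal and $h(t)=C(d+t)$. Since $\mathbb E[\theta_j\mid\Theta]=w_j\Theta$, we have $U_j^c=w_j(d\lambda^d-\mathbb Eh(\Theta))$. Then (11) and (22) give

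$$\Phi_j=U_j^c-w_jd\,p-w_j(tp-\sigma^2p'-h)=w_jd(\lambda^d-p).$$

For loads, $U_l^c=-d_l\lambda^d$, and so $\Phi_l=d_l(p-\lambda^d)$. ∎

## Appendix E: Proof of Theorem 4

Put $Q_k=R_k-\sigma_k^2\tilde p'$ for each generator $k$. A truthful generator $k$ earns $R_k(B)-\theta_k\tilde p(B)$.

Fix a generator $j$ with error $\theta$ and bid $\beta$, and let the others be truthful. Then $B=\beta+\Theta_{-j}$, where $\Theta_{-j}=\Theta-\theta_j$ is a nondegenerate Gaussian. By (21), the other generators' total expected payoff is the smooth function

$$W_j(\beta)=\mathbb E\sum_{k\in\mathcal G\setminus\{j\}}Q_k(\beta+\Theta_{-j}).$$

Loads' payoffs are constant. By budget balance, $j$ therefore minimizes $W_j(\beta)$ plus the expected social cost.

Let $m=\beta-\theta$, and let $M$ be a Lipschitz constant of $C_j'$. By (23), $h$ is differentiable with $h'=C_j'(x_j)$. The social cost satisfies

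$$\begin{aligned}h(B)-C_j(x_j(B))+C_j(x_j(B)-m)&\le h(B)-h'(B)m+Mm^2/2\\&\le h(\theta+\Theta_{-j})+Mm^2/2.\end{aligned}$$

The term $h(\theta+\Theta_{-j})$ is the social cost under the truthful bid. Optimality of that bid thus implies

$$W_j(\beta)-W_j(\theta)\ge-M(\beta-\theta)^2/2$$

for almost every $\theta$ and all $\beta$. Hence $W_j'=0$ almost everywhere, and $W_j$ is constant.

Gaussian convolution is injective on functions of polynomial growth, because the Gaussian's Fourier transform has no zeros. So $\sum_{k\ne j}Q_k$ is constant almost everywhere, for each $j$. Summing over $j$ and using $n\ge2$ shows that $\sum_kQ_k$ is constant, and then so is each $Q_k$.

Since $\sum_i\tilde\Phi_i=0$ and loads' payments are constant, $\sum_kR_k=t\tilde p-h$ up to a constant. Therefore $t\tilde p-\sigma^2\tilde p'-h$ is constant. Taking its expectation under $N(0,\sigma^2)$ and using (21) identifies the constant as $-\mathbb Eh(\Theta)$.

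By (22), the difference $y=\tilde p-p$ solves $\sigma^2y'=ty$. So $y$ is a multiple of $e^{t^2/(2\sigma^2)}$, and polynomial growth forces $y=0$. The constancy of each $Q_j$ and of the loads' payments now shows that each $\tilde\Phi_i-\Phi_i$ is constant.

Finally, $h'$ is Lipschitz, by the first inequality above and the convexity of $h$. It is therefore an admissible choice of $\tilde p$. By Step 4 of Appendix D, $p=h'$ is possible only if $h'$ is constant. ∎

## Appendix F: Proof of Theorem 5

Equations (15)–(17) hold for any information structure. The contraction (17) gives existence, uniqueness and the rate of convergence. It also gives $\max_j\|e_j\|\le\eta/2+\max_j\|e_j\|/2$, so $\max_j\|e_j\|\le\eta$.

Let $\bar m=\sum_jm_j$. The dispatch of $j$ differs from the efficient one by $w_j\bar m-m_j$. These differences sum to zero, so

$$\mathcal E=\frac12\,\mathbb E\sum_jc_j(m_j-w_j\bar m)^2\le\frac12\,\mathbb E\sum_jc_jm_j^2=\frac1{2S}\sum_jw_j\|e_j\|^2\le\frac{\eta^2}{2S}.\tag{25}$$

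For the last claim, let $\varepsilon=\sum_l\theta_l$. By (15), the bid $\beta_j=2\theta_j$ yields exactly $\lambda^0q_j-C_j(q_j+\theta_j)$ in every state. The equilibrium expected payoff of $j$ is at least the expectation of this quantity.

The assumption $\mathbb E[\varepsilon\mid\mathcal I_j]=0$ gives $\mathbb E\varepsilon=\mathbb E[\varepsilon\beta_j]=\mathbb E[\varepsilon\theta_j]=0$. So loads jointly expect to pay $\lambda^0d+\mathbb E\varepsilon^2/(2S)$. By budget balance, the expected social cost at equilibrium is at most

$$\mathbb E\sum_jC_j(q_j+\theta_j)+\frac{\mathbb E\varepsilon^2}{2S}=\mathbb E\sum_jC_j(q_j+w_j\varepsilon+\theta_j).$$

The right side is the expected cost under real-time mitigation. ∎

## Appendix G: Proof of Theorem 6

Put $\theta_j=(\hat C_j'(q_j)-\lambda^0)/c_j$, and write

$$\hat C_j'(q_j+z)=\lambda^0+c_j\big(\theta_j+z+f_j(z)\big).$$

Then $\mathbb E\theta_j=0$, $f_j(0)=0$, and $f_j$ is $\delta$-Lipschitz. Let $\mathcal I_j$ be generated by $\hat C_j$.

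**Existence and uniqueness.** Up to a term that does not depend on the bids, the payoff is (15) minus $c_j\int_0^{g_j^r}f_j$. Its second derivative in $m_j$ is at most $-(1-w_j)c_j(1-\delta)<0$. Hence equilibria are exactly the solutions of

$$m_j=\nu_j+k_j,\qquad\nu_j:=\mathbb E[f_j(g_j^r)\mid\mathcal I_j],\qquad k_j:=\frac{w_j\,\mathbb EB_{-j}}{2(1-w_j)}.\tag{26}$$

With $e_j=m_j/w_j$, we have $g_j^r/w_j=\Theta-\theta_j/w_j+\sum_iw_ie_i-e_j$. So (26) is the fixed-point equation of a contraction of modulus $2\delta+1/2<1$ in the norm $\max_j\|e_j\|$.

**Dispersion of marginal costs.** At the equilibrium, write $F_j=f_j(g_j^r)$, $\mu_j=\mathbb EF_j$ and $\bar k=\sum_jk_j$. Since $\mathbb EB_{-j}=\sum_{i\ne j}(\mu_i+k_i)$, the vector $k$ solves (16) for the quadratic market with deterministic errors $\mu$ and known demand. Apply the bound $\mathcal E\le\mathcal E_0$ of Theorem 5 to that market. By the first equality in (25), used also with $m=-\mu$ for real-time mitigation,

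$$\sum_jc_j(k_j-w_j\bar k)^2\le\sum_jc_j\Big(\mu_j-w_j\sum_i\mu_i\Big)^2\le\sum_jc_j\mu_j^2.$$

The equilibrium marginal cost of $j$ is $\lambda^0+(B-\bar k)/S+c_jD_j$, where

$$D_j=(F_j-\nu_j)-(k_j-w_j\bar k).$$

Define $\|z\|_c^2=\sum_jc_j\mathbb Ez_j^2$. The variable $F_j-\nu_j$ has mean zero and variance at most $\operatorname{Var}F_j$. Therefore

$$\|D\|_c^2\le\sum_jc_j(\operatorname{Var}F_j+\mu_j^2)=\|F\|_c^2\le\delta^2\|g^r\|_c^2.\tag{27}$$

**Excess cost.** Let $z^*$ be the efficient real-time dispatch and $y=z^*-g^r$, so that $\sum_jy_j=0$. Strong convexity at the equilibrium dispatch gives

$$-\mathcal E\ge\mathbb E\sum_jc_j\Big(D_jy_j+\frac{1-\delta}2y_j^2\Big)\ge-\frac{\|D\|_c^2}{2(1-\delta)}.$$

Strong convexity at the optimum gives $(1-\delta)\|y\|_c^2\le2\mathcal E$ and $(1-\delta)\|z^*\|_c^2\le2\mathcal E_0$. Combining these with (27) and $\|g^r\|_c\le\|y\|_c+\|z^*\|_c$, we obtain

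$$(1-\delta)\sqrt{\mathcal E}\le\delta\big(\sqrt{\mathcal E}+\sqrt{\mathcal E_0}\big).$$

Rearranging gives the stated bound. ∎
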